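# The Optimal Amount of Prior Evidence for Distributed Inference with Nonparametric Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much training data a network of heterogeneous agents needs to classify a source when nothing is assumed about the distributions of its measurements. Social learning with uncertain models handles finite training data in parametric families. Histograms have been proposed for the nonparametric case, but the choice of grid and the resulting error probabilities were left open. We construct an uncertain model that builds its own grid from the observations and runs on the standard learning rule. For all distributions, the network retains the true class with a prescribed probability. It discards a false class in finite time once an explicit sum over the agents exceeds a threshold. Each term of the sum depends on the agent's sample size and on the best grid for that agent. A converse shows that a fusion center needs the same condition, up to a constant factor in the training data, when the network size is polynomial in the sample size. The result covers every profile of strong, weak, and uninformative agents, and every small error probability. It also yields the minimax rate when each agent has its own unknown smoothness.

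## I. Introduction

In non-Bayesian social learning, agents with different sensors try to decide which of finitely many hypotheses generated their measurements [1]–[3]. Each agent keeps one number per hypothesis, called its belief. At every time step, it averages the beliefs of its neighbors and multiplies the result by the likelihood of its newest observation. The network learns as long as every false hypothesis looks wrong to some agent.

The classical theory takes the likelihoods as given, whereas in practice they come from a finite labeled sample, the *prior evidence*. Hare, Uribe, Kaplan, and Jadbabaie [4], [5] therefore replace the likelihood by an *uncertain likelihood ratio*, which compares the prior evidence with the observations. They compute the limiting beliefs for regular parametric families. Outside those families, [5] proposes to bin the data on a grid. Its simulations show that a coarse grid confuses the hypotheses, while a fine grid requires more evidence than is available. The number of cells, their placement, and bounds on the Type I and Type II errors are posed there as open problems. Behind them lies a more basic question: how much prior evidence does a network need?

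Several lines of work address parts of this question. Social machine learning [6]–[8] gives sufficient training sizes in terms of the complexity of a chosen family of classifiers and its risk or margin. For a single agent, testing against a known distribution on $K$ cells, at distance $\epsilon$ and error $\delta$, takes $\Theta((\sqrt{K\log(1/\delta)}+\log(1/\delta))/\epsilon^2)$ samples [9], [10]. For constant $\delta$, the same holds when the cells are unknown intervals [11]. Unknown smoothness costs an iterated logarithm [12], [13], and time-uniform Type I control against a finite reference sample is available through ranks [14]. The closest results for many agents are those of Ingster and Lepski [15] and Kotekal and Gao [16]. They find the minimax rates for detecting a signal carried by $k$ of $m$ channels. There, the noise is Gaussian, the null distribution is known, all channels share one function class, and the test is centralized.

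In this work, we answer the question for arbitrary distributions. Suppose that agent $i$ has $n_i$ training samples for a false hypothesis, and that some grid of $K_i$ intervals separates this hypothesis from the truth by $\epsilon_i$. The agent knows neither the grid nor $K_i,\epsilon_i$. We show that learning is governed by the condition
$$
\sum_{i=1}^m\log\Big(1+\lambda\sqrt{e^{I_i}-1}\Big)\ \ge\ \log\frac5\delta,\qquad I_i=\min\Big\{n_i\epsilon_i^2,\ \frac{n_i^2\epsilon_i^4}{K_i}\Big\},
$$
where $\lambda$ is an explicit weight. One social learning rule succeeds whenever the condition holds with the $I_i$ divided by a constant. No centralized procedure succeeds in the worst case when it fails with the $I_i$ multiplied by a constant, provided that $m$ and the largest sample size are polynomial in the smallest one.

The construction uses several known ideas. The normalized cell statistic is that of [17], and the coarse-to-fine use of conditional $p$-values appears in [18]. Passing from unknown intervals to dyadic ones follows [11]. Scores of the form $\log(1+\lambda h(p))$ for a $p$-value $p$ were introduced for sparse detection in [19]. The converse uses the perturbations of [9], [13] and a second-moment bound for a permutation mixture; see [20] for a general study of such mixtures.

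Section II formulates the problem, and Section III constructs the uncertain model of one agent. Section IV states the results for the network. Section V works out examples, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** Agents are indexed by $i$, time by $t$, grid levels by $j$ and $l$, and cells by $u$ and $v$. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. Constants are universal unless stated otherwise.

## II. Problem Formulation

### A. Classification with Finite Prior Evidence

There are $m$ agents and a set $\Theta$ of $M$ hypotheses. Agent $i$ receives observations $\omega^i_1,\omega^i_2,\dots$ with distribution $Q^i$. For each $\theta\in\Theta$, it holds prior evidence $\mathbf r^i_\theta$ consisting of $n^i_\theta$ samples from $Q^i_\theta$, where $2\le\underline n\le n^i_\theta\le\bar n$. All these distributions are unknown. A hypothesis $\theta^*$ is the *ground truth* if $Q^i_{\theta^*}=Q^i$ for every $i$.

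**Assumption 1.** The $Q^i$ and $Q^i_\theta$ are Borel probability measures on $\mathbb R$, and all samples are independent.

Assumption 1 allows discrete, continuous, and singular distributions. It also covers vector measurements. After rescaling each coordinate to $[0,1)$, interleaving the binary digits maps $[0,1)^d$ injectively into $[0,1)$, and every dyadic cube is the preimage of an interval.

**Assumption 2.** The weight matrix $\mathbf A$ of the network is doubly stochastic and irreducible, and has a positive diagonal.

This is the network assumption of [5]. It implies that the spectral norm $\sigma=\|\mathbf A-\frac1m\mathbf 1\mathbf 1'\|$ is less than one.

### B. Separation on an Unknown Grid

We say that $Q^i_\theta$ is *$(K,\epsilon)$-separated* from $Q^i$ if $Q^i_\theta(U)-Q^i(U)\ge\epsilon$ for some union $U$ of at most $K$ intervals. This holds whenever some partition into $K$ intervals gives histograms at total variation distance at least $\epsilon$. In dimension $d$, any partition into $K$ dyadic cubes qualifies, whether or not the cubes have equal size. Any two different distributions are $(1,\epsilon)$-separated for some $\epsilon>0$. We allow $\epsilon=0$, which describes an agent that may be uninformative.

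With $n=n^i_\theta$, the *information* of such a separation is
$$
I=\min\Big\{n\epsilon^2,\ \frac{n^2\epsilon^4}{K}\Big\}. \tag{1}
$$
The pairs $(K,\epsilon)$ are used only in the analysis, so the most favorable one may be chosen for each agent.

*Our goal is to find the values $I_1,\dots,I_m$ for which a false hypothesis can be ruled out, and to rule it out by social learning without knowing them.*

## III. Nonparametric Uncertain Models

Fix an error probability $0<\delta\le1/20$ and set
$$
L=\log\frac5\delta,\qquad J=\lceil2\log_2(2m\bar n^2)\rceil,\qquad \lambda=\min\Big\{1,\sqrt{\frac{L}{mJ}}\Big\},\qquad b=L+2J. \tag{2}
$$
Then $L>4$, $J\ge6$, $\lambda^2mJ\le L$, and $\bar n^2/\lambda^2<2^J$. In this section, we consider one agent and one hypothesis, and write $Q=Q^i$, $P=Q^i_\theta$, and $n=n^i_\theta$.

### A. Steps to Refine the Grid

Time is divided into epochs $j=0,\dots,J-1$. Epoch $j$ lasts $2t_j+\tau$ steps, where
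$$
o_j=18\bar n2^{-j}+128J^2b,\qquad t_j=\lceil2^{j+2}o_j\rceil,\qquad \tau=\Big\lceil\frac{\log(m^2J(\bar n+b))}{1-\sigma}\Big\rceil .
$$
At the start of epoch $j$, the agent has a partition into $2^j$ intervals, the *cells of level $j$*. Level $0$ is the whole line. Ties are broken by attaching an independent uniform tag to every sample.

Let $j_0=\lceil\log_2n\rceil$. A level is *coarse* if $j<j_0$ and *fine* otherwise. It is *active* if $2^j\le n^2/\lambda^2$.

**Step 1: Cut the cells.** The agent collects $t_j$ observations. A cell that receives $s\ge1$ of them is cut at the $\lceil s/2\rceil$-th smallest into a left and a right child. A cell that receives none gets an empty right child. Let $\chi_v$ equal $1$ on the left child of $v$ and $-1$ on the right child.

**Step 2: Pair the evidence with observations.** The agent collects $t_j$ further observations, called *partners*. At a coarse level, all training samples are *eligible*. At a fine level, the eligible samples are the first two, by index, in each cell of level $j_0$ that contains at least two. A cell $v$ of level $j$ is *tested* if it contains at least two eligible samples and at least two partners. In that case, let $N_v$ be the largest power of two that exceeds neither count. The first $N_v$ eligible samples in $v$ are paired with the first $N_v$ partners in $v$.

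**Step 3: Draw one sign per pair.** For each pair $(r,\omega)$ in $v$, the agent tosses a fair coin and records either $\chi_v(r)$ or $-\chi_v(\omega)$. If $P=Q$, this sign is exactly fair, wherever the cut lies. Let $S_v$ be the sum of the signs in $v$, and set
$$
T_j=\sum_{v\text{ tested}}\Big(\frac{S_v^2}{N_v}-1\Big),\qquad W_j=\#\{\text{tested cells of level }j\}.
$$

**Step 4: Calibrate.** Let $T'$ be the same statistic computed from independent fair signs. With $V_j$ uniform on $(0,1)$, set
$$
\pi_j=\mathbb P(T'>T_j)+V_j\,\mathbb P(T'=T_j),\qquad g_j=\tfrac34\,\pi_j^{-1/4},
$$
where the probabilities refer to $T'$ alone. Since $T'$ lies on a lattice with $O(n^2)$ points, $\pi_j$ can be computed by convolution. At inactive levels, the agent tests no cells and sets $g_j=1$.

### B. The Uncertain Likelihood Ratio

Let $B_j=\min\{2^j,n^22^{-j}\}$ and $\gamma_j=\lambda/(8\sqrt{B_j})$. At active levels, $\gamma_j\le1/8$. Define
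$$
\begin{aligned}
\Gamma^{(1)}_j&=\exp\sum_{l\le j}\big(\gamma_lT_l+2\gamma_l^2W_l\big),\qquad
\Gamma^{(2)}_j=\prod_{l\le j}(1-\lambda+\lambda g_l),\\
\Gamma^{(3)}_j&=1-\lambda+\lambda H_j,\qquad H_j=\sum_{k\ge0}2^{-k-1}\prod_{l\le\min\{k,j\}}g_l .
\end{aligned}
$$
The uncertain likelihood ratio $\Lambda_\theta(t)$ starts at $1$. At step $2t_j$ of epoch $j$, it is set to
$$
\Lambda_\theta(t)=\big(\Gamma^{(1)}_j\Gamma^{(2)}_j\Gamma^{(3)}_j\big)^{-1}, \tag{3}
$$
and it is unchanged at all other times. The uncertain likelihood update is $\ell_\theta(t)=\Lambda_\theta(t)/\Lambda_\theta(t-1)$.

As in [5], a small ratio is evidence against $\theta$, although (3) does not come from a conjugate prior. The first factor detects weak discrepancies shared by many agents. The second detects a strong discrepancy at one level, and the third detects one spread over the coarsest levels. The weight $\lambda$ keeps the total effect of the uninformative agents on the log scale at $O(L)$, however many there are.

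### C. Properties of the Uncertain Likelihood Ratio

**Lemma III.1.** Let $S$ be a sum of $N\ge2$ independent signs with mean $\xi$, let $Y=S^2/N-1$, and let $0\le\gamma\le1/8$. Then:

(a) If $\xi=0$, then $\mathbb Ee^{\gamma Y}\le e^{2\gamma^2}$.

(b) $\mathbb Ee^{-\gamma Y}\le\exp(2\gamma^2-\gamma(N-1)\xi^2/4)$.

(c) $Y$ is stochastically smallest when $\xi=0$.

*Proof.* For (a), let $Z$ be standard normal. Then
$$
\mathbb Ee^{\gamma S^2/N}=\mathbb Ee^{\sqrt{2\gamma/N}\,SZ}\le\mathbb Ee^{\gamma Z^2}=(1-2\gamma)^{-1/2}\le e^{\gamma+2\gamma^2}.
$$

For (b), put $w=(N-1)\xi^2$. Expanding the powers gives $\mathbb ES^2/N=1+w$ and $\mathbb ES^4/N^2\le3+6w+w^2$. If $w\le4$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$
\mathbb Ee^{-\gamma Y}\le\exp\big(-\gamma w+\gamma^2(3+10w)/2\big),
$$
which suffices. If $w>4$, use $S^2/N\ge N\xi^2+2\xi(S-N\xi)$ and Hoeffding's lemma to get
$$
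\mathbb Ee^{-\gamma Y}\le\exp\big(\gamma-\gamma N\xi^2+2\gamma^2N\xi^2\big)\le e^{-\gamma w/2}.
$$

For (c), the case $|\xi|=1$ is trivial. Otherwise, the likelihood ratio of $|S|$ against fair signs is proportional to $\cosh(|S|\operatorname{artanh}\xi)$, which is nondecreasing in $|S|$. ∎

Write $p_v=P(v)$ and $q_v=Q(v)$. If $v'$ is the left child of $v$, put $\xi_v=p_{v'}/p_v-q_{v'}/q_v$, with $\xi_v=0$ when $p_vq_v=0$. The signal available at level $j$ is
$$
G_j=\sum_{v\text{ tested}}(N_v-1)\xi_v^2 .
$$
Let the $\sigma$-field $\mathcal T$ record, for every epoch $j$, the observations of Step 1 and the level-$j$ cell of each partner. It is independent of the prior evidence. Let $\mathcal F_j$ also record the level-$j$ cell of each training sample, together with all signs and all $V_l$ from levels $l<j$.

**Proposition III.2.** At every active level and for $0\le\gamma\le1/8$,
$$
\mathbb E\big[\exp(-\gamma T_j-2\gamma^2W_j+\gamma G_j/4)\,\big|\,\mathcal F_j\big]\le1, \tag{4}
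$$
$$
\log(1/\pi_j)\ge\gamma T_j-2\gamma^2W_j. \tag{5}
$$
Given $\mathcal F_j$, the variable $\pi_j$ is stochastically no larger than a uniform variable. If $P=Q$, the signs are conditionally fair and $\pi_j$ is conditionally uniform.

*Proof.* Earlier signs depend on the prior evidence only through its level-$j$ cells, and the partners are new. Hence, given $\mathcal F_j$, the pairs are determined, and their members are independent with laws $P(\cdot|v)$ and $Q(\cdot|v)$. The signs are therefore independent, with mean $\xi_v$ in cell $v$.

Now (4) follows from Lemma III.1(b). Inequality (5) follows from Lemma III.1(a) and Markov's inequality applied to $T'$. A randomized $p$-value is uniform under fair signs, and the chance that it falls below a given number is nondecreasing in $T_j$. Lemma III.1(c) then gives the remaining claim. ∎

## IV. Non-Bayesian Social Learning with Nonparametric Uncertain Models

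We now return to the network. Starting from $\mu^i_0(\theta)=1$, the agents use the learning rule of [5] with the new update:
$$
\mu^i_t(\theta)=\ell^i_\theta(t)\prod_{k=1}^m\mu^k_{t-1}(\theta)^{[\mathbf A]_{ik}}. \tag{6}
$$
Agent $i$ *discards* $\theta$ if $\mu^i_t(\theta)\le e^{-4L/m}$ at the end of some epoch. The decision is permanent, but the agent continues to run (6). The only shared inputs are $m$, $\bar n$, $\sigma$, and $\delta$.

**Theorem IV.1.** Let Assumptions 1 and 2 hold, and let $\theta^*$ be the ground truth. With probability at least $1-\delta$, no agent ever discards $\theta^*$.

Theorem IV.1 bounds the Type I error for all distributions, agents, and epochs at once. To state the Type II bound, define
$$
\varphi(I)=\log\Big(1+\lambda\sqrt{e^I-1}\Big).
$$
This function is increasing. If $w=\sqrt{e^I-1}$, then $e^{8I}-1\ge8w^2+28w^4\ge(2w+w^2)^2$, and so
$$
\varphi(8I)\ge2\varphi(I). \tag{7}
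$$

**Theorem IV.2.** There is a universal constant $C$ with the following property. Let Assumptions 1 and 2 hold. For each $i$, let $Q^i_\theta$ be $(K_i,\epsilon_i)$-separated from $Q^i$ with information $I_i$. If
$$
\sum_{i=1}^m\varphi(I_i/C)\ge L, \tag{8}
$$
then, with probability at least $1-\delta$, every agent discards $\theta$ within
$$
C\Big(J(\bar n+\tau)+J^2b\max_{i:\,\epsilon_i>0}\frac{K_i}{\epsilon_i}\Big)
$$
time steps.

Suppose the rule is run with $\delta/M$ in place of $\delta$, and (8) holds for every false hypothesis. Then, with probability at least $1-\delta$, every agent is left with $\theta^*$ alone.

For the converse, let $M=2$ and fix the sample sizes. Let $\mathcal C(I_1,\dots,I_m)$ be the class of instances in which one hypothesis is the ground truth and the other has separations whose informations are $I_1,\dots,I_m$ in some order. Put $\rho=\log(m\bar n)/\log\underline n$.

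**Theorem IV.3.** There is a universal constant $C$ with the following property. Let $I_1,\dots,I_m\in[0,\underline n/8]$ satisfy
$$
\sum_{i=1}^m\varphi(C\rho I_i)\le L. \tag{9}
$$
Then every procedure selects the wrong hypothesis with probability greater than $\delta$ on some instance in $\mathcal C(I_1,\dots,I_m)$. This holds even if the procedure is given all the prior evidence, the list $I_1,\dots,I_m$, and the exact distributions $Q^1,\dots,Q^m$.

The ratio $\rho$ is bounded when $m$ and $\bar n$ are polynomial in $\underline n$. Multiplying a sample size by $a\ge1$ multiplies (1) by at least $a$. In this regime, therefore, (8) and (9) determine the required prior evidence up to a constant factor. A fusion center with infinitely many observations, designed for one particular profile, gains no more than this factor over the single rule (6).

## V. Examples

### A. Few and Many Informative Agents

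Suppose that $k$ agents have information $I$ and the others have none. The equation $k\varphi(I)=L$ has the solution $I=\log(1+(e^{L/k}-1)^2/\lambda^2)$. Considering $L\le k$ and $L>k$ separately shows that this is of order
$$
I_*=\frac Lk+\log\Big(1+\frac{mJL}{k^2}\Big). \tag{10}
$$
It therefore suffices that $k$ agents have $n^i_\theta\ge C(\sqrt{K_iI_*}+I_*)/\epsilon_i^2$.

Fix $\delta$. For $k=1$, we get $I_*\asymp\log(mJ)$, so uninformative agents cost only a logarithm. For $k=m$, we get $I_*=O(J/m)$. Thus, if every agent is $(K,\epsilon)$-separated, two training samples per hypothesis suffice once $m/\log(2m)$ exceeds a constant multiple of $K/\epsilon^4$. The distributions of different agents need not be related.

The fixed-grid model of [5] behaves very differently. Take two cells, let every $Q^i$ be $(1/2,1/2)$, and let $\theta$ differ from the truth only at agent 1. If $N_i$ of the $n$ training samples of agent $i$ fall in the first cell, the limiting ratio in [5] is
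$$
\widetilde\Lambda^i=(n+1)\binom n{N_i}2^{-n}\ge2^{-n}.
$$
For $i\ge2$, the mean of $(\widetilde\Lambda^i)^{-1/2}$ is the Hellinger affinity between $n$ fair tosses and $n$ tosses of a coin with uniformly random bias. This affinity is nonincreasing in $n$ and is below $0.99$ at $n=2$. By Markov's inequality, the limiting belief in $\theta$ is below one with probability at most $2^{n/2}\,0.99^{m-1}$. That model thus needs $n$ of order $m$ to report an inconsistency, whereas order $\log m$ suffices for (6).

### B. Densities of Unknown Smoothness

Let $\mathcal H^s$ be the unit ball of the Hölder space of order $s$ on $[0,1]^d$. Let all sample sizes equal $n$, and for $1\le k\le m$ put
$$
I_\circ=\log\Big(1+\frac{m\log n}{k^2}\Big),\qquad \epsilon(s)=\Big(\frac{\sqrt{I_\circ}}{n}\Big)^{\frac{2s}{4s+d}} .
$$

**Corollary V.1.** Fix $d$, $\delta$, $a>0$, and $0<s_-<s_+$. Consider instances with $m\le n^a$ in which, for at least $k$ agents, $Q^i_\theta-Q^i$ has a density $f_i\in\mathcal H^{s_i}$ with $s_i\in[s_-,s_+]$ and $\|f_i\|_1\ge\zeta\epsilon(s_i)$. There are positive constants $\zeta_0,\zeta_1,n_0$, depending only on the fixed parameters, such that for $n\ge n_0$:

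(a) If $\zeta\ge\zeta_1$, all agents discard $\theta$ with probability at least $1-\delta$.

(b) If $\zeta\le\zeta_0$, every procedure for choosing between $\theta$ and the ground truth errs with probability greater than $\delta$ on some such instance.

For $m=k=1$, this recovers the $\log\log n$ of [12], [13]. For Gaussian channels with one known smoothness, the quantity in place of $I_\circ$ is $\log(1+m/k^2)$ [16]. Corollary V.1 shows that giving each agent its own unknown smoothness acts like enlarging the network from $m$ to $m\log n$ agents. In particular, when $k^2\ge m\log n$, the price of adaptation in $I_\circ$ is a full logarithm.

## VI. Conclusion and Future Work

This paper characterized the prior evidence needed for distributed classification without a parametric model, and gave a social learning rule that attains it. The construction also answers the grid questions of [5]. It suffices to cut the cells at medians of the observations, to use every resolution, and to damp the contribution of each by a weight that depends on the size of the network.

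Several questions remain. The constants have not been optimized, and we do not claim that the learning time or the dependence on $M$ is optimal. The factor $\rho$ leaves a gap for networks of superpolynomial size. In higher dimensions, the comparison is with dyadic grids rather than arbitrary rectangular ones. Finally, the amounts of prior evidence were fixed in advance, and choosing them actively may reduce the total.

## Appendix A: Proof of Theorem IV.1

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- *Negative association* [21]. For multinomial counts $(n_v)$, we have $\mathbb E\prod f_v(n_v)\le\prod\mathbb Ef_v(n_v)$ whenever the $f_v\ge0$ are all nondecreasing or all nonincreasing.
- *The DKW inequality* [22]. The empirical distribution function of $s$ samples has uniform error above $x$ with probability at most $2e^{-2sx^2}$.

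We may assume that each $Q^i$ is uniform on $[0,1]$. Indeed, map a sample $x$ with tag $z$ to $Q^i((-\infty,x))+zQ^i(\{x\})$. This makes the observations uniform and almost surely preserves every comparison of a sample with an observation. The rule uses no other feature of the data. A union $U$ of $K$ intervals is mapped into a union of $K$ intervals of total length at most $Q^i(U)$, so separation is preserved.

Call $\mathcal T$ *regular* if, for every agent, every cell $v$ of every level $j<J$ receives at least $o_j$ partners and satisfies $|q_{v'}/q_v-1/2|\le1/(8J)$. In that case,
$$
\tfrac12\,2^{-j}\le q_v\le2\cdot2^{-j}\quad\text{for all cells of level }j\le J. \tag{11}
$$
Fix a hypothesis, and let $n_v$ be the number of training samples in $v$. Let $\mathcal E^i$ be the event that, for agent $i$, $n_v\le o_j$ in every cell of a coarse level $j$ with $p_v\le3\cdot2^{-j}$.

**Lemma A.1.** With probability at least $1-e^{-L}$, $\mathcal T$ is regular, all the events $\mathcal E^i$ occur, and at the end of every epoch
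$$
\Big|m\log\mu^i_t(\theta)-\sum_{k=1}^m\log\Lambda^k_\theta(t)\Big|\le1\quad\text{for all }i. \tag{12}
$$

*Proof.* Suppose the cuts before level $j$ are regular, so that (11) holds at level $j$. In each of Steps 1 and 2, the count in a cell has mean at least $2o_j$. By the Chernoff bound, it is below $o_j$ with probability at most $e^{-o_j/4}\le e^{-b}$. Given at least $o_j$ observations in Step 1, the DKW inequality with $x=1/(16J)$ shows that the cut is irregular with probability at most $2e^{-b}$.

If $p_v\le3\cdot2^{-j}$, then $o_j\ge6np_v$, so $\mathbb P(n_v>o_j)\le2^{-o_j}\le e^{-b}$. Also, $V_j<e^{-b}$ has probability $e^{-b}$. All these failures together have probability at most $6m2^Je^{-b}\le e^{-L}$.

If none occurs, then $\pi_j\ge2^{-n}e^{-b}$, and so $|\log g_j|\le(n+b)/4$. In epoch $j$, each of $\Gamma^{(2)}$ and $\Gamma^{(3)}$ is multiplied by a number between $1$ and $g_j$, while $\log\Gamma^{(1)}$ changes by at most $n/2$. Hence $|\log\ell^i_\theta(t)|\le\bar n+b$. By (6),
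$$
\log\boldsymbol\mu_t(\theta)=\sum_{s\le t}\mathbf A^{t-s}\log\boldsymbol\ell_\theta(s).
$$
At the end of an epoch, at most $J$ terms are nonzero, and each has $t-s\ge\tau$. The left side of (12) is thus at most $m^{3/2}J(\bar n+b)\sigma^\tau\le1$. ∎

For the rest of Appendices A and B, all probabilities are conditional on a regular $\mathcal T$. The agents remain independent under this conditioning.

**Lemma A.2.** Let $v$ be a cell of an active fine level $j$, contained in the cell $u$ of level $j_0$. Then $v$ is tested with probability
$$
\alpha_v=\mathbb P(n_u\ge2)\,(p_v/p_u)^2,
$$
interpreted as zero if $p_u=0$. Moreover, if $X=\sum_vc_v\mathbf 1\{v\text{ tested}\}$, with the sum over level $j$ and $c_v\in[0,1]$, then
$$
\mathbb Ee^{-X}\le e^{-\mathbb EX/2},\qquad \mathbb Ee^{X}\le e^{2\mathbb EX}.
$$

*Proof.* There are enough partners, so $v$ is tested exactly when $u$ has two eligible samples and both lie in $v$. This gives $\alpha_v$.

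In distribution, $X=\sum_u\mathbf 1\{n_u\ge2\}X_u$, where the $X_u\in[0,1]$ are independent of each other and of the counts. By negative association, $\mathbb Ee^{\pm X}$ is at most the product of the corresponding expectations for the summands. Finally, $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. ∎

*Proof of Theorem IV.1.* Here $P=Q$ for every agent. For one agent, put $w_l=\lambda^2/(2B_l)$ and $X=\sum_lw_lW_l$, summing over the active levels.

At a coarse level, $W_l\le B_l$. At a fine level, $\mathbb EW_l\le\binom n2\sum_vq_v^2\le B_l$ by (11), so $\mathbb Ee^{W_l}\le e^{2B_l}$ by Lemma A.2. The weights $w_l$ of the active fine levels double at each step and are at most $1/2$, so they sum to at most one. Hölder's inequality gives $\mathbb Ee^X\le e^{\lambda^2J}$. Since $\lambda^2mJ\le L$, we have $\sum_iX^i\le2L$ except with probability $e^{-L}$. Equivalently,
$$
4\sum_{i,l}(\gamma^i_l)^2W^i_l\le L/4.
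$$

By Lemma III.1(a), Proposition III.2, and $\int_0^1\frac34x^{-1/4}dx=1$, the three processes
$$
\prod_i\Gamma^{(1),i}_j\exp\Big(-4\sum_{l\le j}(\gamma^i_l)^2W^i_l\Big),\qquad \prod_i\Gamma^{(2),i}_j,\qquad \prod_i\Gamma^{(3),i}_j
$$
are nonnegative supermartingales in $j$ started at $1$. Each stays below $e^L$ except with probability $e^{-L}$.

Together with Lemma A.1, this shows that, except with probability $5e^{-L}=\delta$,
$$
m\log\mu^i_t(\theta^*)\ge-\tfrac{13}4L-1>-4L
$$
for every agent at the end of every epoch. ∎

## Appendix B: Proof of Theorem IV.2

Call an agent *relevant* if its information satisfies $I\ge8\lambda^2$. The next three lemmas concern one relevant agent, with separation $(K,\epsilon)$ and event $\mathcal E=\mathcal E^i$. Put $h=\lceil\log_2(8K/\epsilon)\rceil$. For $j<h$,
$$
2^j<8K/\epsilon\le8n^2/I\le n^2/\lambda^2. \tag{13}
$$
Thus these levels are active, and $h\le J$.

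Call a cell $v$ *tame* if two conditions hold. First, $|p_u/q_u-1|\le1/2$ for $u=v$ and for every ancestor $u$ of $v$. Second, the sum of $\xi_u^2$ over the strict ancestors of $v$ is at most one. Ancestors of tame cells are tame. By (11), a tame cell of level $j$ has $2^{-j}/4\le p_v\le3\cdot2^{-j}$. Hence, on $\mathcal E$, a tame cell of a coarse level $j$ contributes at least
$$
(n_v-1)_+\,\xi_v^2/2 \tag{14}
$$
to $G_j$. Define $\Delta_j=\sum q_v\xi_v^2$, with the sum over the tame cells of level $j$.

We first show that a separation on any grid is visible on the agent's own grid.

**Lemma B.1.** For every $\kappa\ge1$, there is $c=c(\kappa)\in(0,1/8]$ such that, for every $0<y\le cI$, at least one of the following holds:

(i) $n\Delta_j\ge\kappa\sqrt{2^jy}$ for some $j<h$ with $2^j\ge y$.

(ii) $\sum_{j<h,\ 2^j<y}n\Delta_j\ge\kappa y$.

*Proof.* Write $\Sigma_l=\sum_{j<l}\Delta_j$. Draw a point from $Q$, and let $\nu$ be the first level at which its cell is not tame. Let $Z_j$ be the ratio $p_v/q_v$ for its cell at level $\min\{j,\nu\}$. This is a martingale with $Z_0=1$. On a tame cell, its next increment has conditional variance
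$$
\frac{(p_v/q_v)^2\,\xi_v^2}{(q_{v'}/q_v)(1-q_{v'}/q_v)}\le10\,\xi_v^2 .
$$
Thus $\mathbb E(Z_{j+1}-Z_j)^2\le10\Delta_j$ and $\mathbb E(Z_l-1)^2\le10\Sigma_l$.

If $\nu\le h$, then either $|Z_h-1|>1/2$, or the sum of $\xi_v^2$ along the path before level $\min\{h,\nu\}$ exceeds one. That sum has mean $\Sigma_h$. Therefore $Q(\nu\le h)\le41\Sigma_h$, and the Cauchy–Schwarz inequality gives
$$
P(\nu\le h)=\mathbb E[Z_h\mathbf 1\{\nu\le h\}]\le(41+\sqrt{410})\Sigma_h\le62\Sigma_h .
$$

Let $U$ witness the separation, and let $U'$ be the union of the level-$h$ cells that meet $U$. By (11), $Q(U')\le Q(U)+4K2^{-h}\le Q(U)+\epsilon/2$. Hence
$$
\epsilon/2\le P(U')-Q(U')\le P(\nu\le h)+\mathbb E[(Z_h-1)\mathbf 1_{U'}].
$$
At most $2K$ cells of level $j$ meet both $U'$ and its complement, and their total $Q$-mass is at most $4K2^{-j}$. Only these cells contribute to $\mathbb E[(Z_{j+1}-Z_j)\mathbf 1_{U'}]$. With $k=\lceil\log_2K\rceil$, another use of Cauchy–Schwarz yields
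$$
\frac\epsilon2\le62\Sigma_h+\sqrt{10\Sigma_k}+\sum_{j=k}^{h-1}\sqrt{40K2^{-j}\Delta_j}. \tag{15}
$$

Suppose that (i) and (ii) both fail. Then $n\Sigma_l\le\kappa y+3\kappa\sqrt{2^ly}$ for $l\le h$. Since $y\le cI$, definition (1) gives
$$
\Sigma_l\le\eta\,\epsilon^2\sqrt{2^l/K}\quad\text{for }k\le l\le h,\qquad \eta=4\kappa\sqrt c .
$$
Use $2^h<16K/\epsilon$, $2^k<2K$, and $\Delta_j\le\Sigma_{j+1}$. The right side of (15) is then at most
$$
\epsilon\Big(248\eta+\sqrt{20\eta}+\sqrt{80\eta}\sum_{r\ge0}2^{-r/4}\Big).
$$
For small enough $c$, this is less than $\epsilon/2$, a contradiction. ∎

Next, we find a level at which the signal is not masked by the number of tested cells.

**Lemma B.2.** There are constants $c_1,C_1>0$, not depending on $\kappa$, with the following property. In case (i), there are a level $j<h$ with $B_j\ge y$ and a number $x\ge c_1\kappa\sqrt{B_jy}$ such that
$$
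\mathbb E[\mathbf 1_{\mathcal E}e^{-aG_j}]\le e^{-ax}\quad(0\le a\le1),\qquad \mathbb Ee^{W_j}\le e^{C_1(B_j+x)}.
$$

*Proof.* If $np_v\le4$, splitting the sample into two parts of size at least $n/3$ gives
$$
\mathbb P(n_v\ge2)\ge(1-e^{-np_v/3})^2\ge(np_v)^2/36. \tag{16}
$$

Suppose first that the level $j$ in (i) is coarse. Then $B_j=2^j\ge y$ and $W_j\le B_j$. A tame cell has $np_v\ge1/4$, and for $0\le a\le1$,
$$
\mathbb Ee^{-a(n_v-1)_+}\le e^{-anp_v/288}.
$$
Indeed, the left side is at most $e^{a-anp_v/2}$, which suffices if $np_v\ge4$. It is also at most $1-\frac a2\mathbb P(n_v\ge2)$, which suffices otherwise by (16). Now (14), negative association, and $p_v\ge q_v/2$ prove the claim with $x=n\Delta_j/1152$.

Suppose next that $j$ is fine. The level-$j_0$ cell $u$ containing a tame cell $v$ has $np_u\le3$. Lemma A.2 and (16) give $\alpha_v\ge n^2p_v^2/36\ge B_jq_v/288$. Consequently,
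$$
\mathbb EG_j\ge B_j\Delta_j/288\ge\kappa\sqrt{B_jy}/288 .
$$
Replace $j$ by a fine level $l\le j$ that maximizes $\mathbb EG_l/\sqrt{B_l}$, and call the new level $j$. Then $\mathbb EG_j\ge\kappa\sqrt{B_jy}/288$ still holds, and $\mathbb EG_l\le2^{(j-l)/2}\mathbb EG_j$ for $j_0\le l\le j$. By (13), $B_j\ge I/8\ge y$.

Two samples in a cell $v$ fall in the same child with probability
$$
\tfrac12+2\big(p_{v'}/p_v-\tfrac12\big)^2\le\tfrac12+\tfrac1{16J^2}+4\xi_v^2 .
$$
Hence $\mathbb EW_{l+1}\le\frac12(1+\frac1{8J^2})\mathbb EW_l+4\mathbb EG_l$ for $j_0\le l<j$. Since $W_{j_0}\le n/2\le B_{j_0}$, iteration gives
$$
\mathbb EW_j\le2B_j+16\sum_{l=j_0}^{j-1}2^{l-j}\,\mathbb EG_l\le2B_j+40\,\mathbb EG_j .
$$
Lemma A.2 now proves both bounds with $x=\mathbb EG_j/2$. ∎

**Lemma B.3.** Let $\kappa$ be a large enough universal constant, and let $3\le y\le cI$. In case (i), the level of Lemma B.2 satisfies $\mathbb P(\mathcal E,\ g_j<e^y)\le e^{-y}$. In case (ii), $\mathbb P(\mathcal E,\ H_j<e^y)\le e^{-y}$ for every $j\ge h-1$.

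*Proof.* In case (i), take $c_1\kappa\ge4$, so that $x\ge c_1\kappa y\ge4y$. Put $C_2=C_1+1$ and $\gamma=x/(64C_2(B_j+x))$. Apply Markov's inequality to the two bounds of Lemma B.2 and to (4). On $\mathcal E$, except with probability $3e^{-2y}\le e^{-y}$,
$$
G_j\ge x/2,\qquad W_j\le C_2(B_j+x),\qquad \gamma T_j\ge\gamma G_j/4-2\gamma^2W_j-2y .
$$
Then (5) gives
$$
\log\frac1{\pi_j}\ge\frac{\gamma x}{16}-2y\ge\frac{\min\{x,x^2/B_j\}}{2048\,C_2}-2y\ge\Big(\frac{c_1\kappa}{2048\,C_2}-2\Big)y .
$$
For large $\kappa$, this is at least $5y$, and so $g_j\ge e^y$.

In case (ii), let $k$ be the largest level below $h$ with $2^k<y$. Since $y\le n$, the levels up to $k$ are coarse. They contain fewer than $2y$ cells in total.

Let $f(r)$ be the sum of $\xi_v^2$ over the tame cells of these levels that contain $r$. Tameness gives $0\le f\le2$, and (ii) gives $n\int f\,dP\ge\kappa y/2$. The sum $F$ of $f$ over the training samples therefore satisfies $\mathbb Ee^{-F/2}\le e^{-\kappa y/8}$. Thus $F\ge\kappa y/4-4y$ except with probability $e^{-2y}$. On $\mathcal E$, (14) then gives
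$$
\sum_{l\le k}G_l\ge(F-2y)/2\ge\kappa y/8-3y .
$$
Apply (4) successively at the levels $l\le k$ with $\gamma=1/8$, and then use Markov's inequality and (5). Except with a further probability $e^{-2y}$,
$$
\sum_{l\le k}\log\frac1{\pi_l}\ge\sum_{l\le k}\Big(\frac{G_l}{32}-\frac{W_l}{16}\Big)-2y\ge\frac{\kappa y}{256}-3y .
$$
Finally, $H_j\ge(3/8)^{k+1}\prod_{l\le k}\pi_l^{-1/4}$ and $k+1\le2^k<y$. So $H_j\ge e^y$ when $\kappa\ge3072$. ∎

The last lemma converts these bounds into bounds on the factors in (3). Let $\psi(x)=1/(1-\lambda+\lambda x)$. Note that $g_j\ge3/4$ and $H_j\ge3/5$.

**Lemma B.4.** (a) For every agent and all $P,Q$, we have $\mathbb E[\psi(g_j)|\mathcal F_j]\le1+\lambda^2$ and $\mathbb E\psi(H_j)\le1+\lambda^2$.

(b) If $X\ge1/2$, $y\ge3$, and $\mathbb P(\mathcal E,\ X<e^y)\le e^{-y}$, then $\mathbb E[\mathbf 1_{\mathcal E}\psi(X)]\le e^{-\varphi(y)/2}$.

*Proof.* For (a), both quantities are nondecreasing in each $\pi_l$. By Proposition III.2, replacing the $\pi_l$ by independent uniform variables, from the last level to the first, can only increase the expectations. After this replacement, $g_j$ and $H_j$ have mean one. Also, $\mathbb Eg_j^2\le9/8$, and Minkowski's inequality gives
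$$
\|H_j\|_2\le\sum_{k\ge0}2^{-k-1}(9/8)^{(k+1)/2}<1.2 .
$$
Both variances are therefore below $1/2$. The claim follows from $\psi(x)\le1-\lambda(x-1)+2\lambda^2(x-1)^2$ for $x\ge1/2$.

For (b), put $z=\lambda(e^y-1)\ge8\lambda$. Since $\psi(X)\le1+\lambda$,
$$
\mathbb E[\mathbf 1_{\mathcal E}\psi(X)]\le\frac{1-e^{-y}}{1+z}+e^{-y}(1+\lambda)\le\frac{1+2\lambda}{1+z}\le(1+z)^{-1/2}\le e^{-\varphi(y)/2}.\qquad∎
$$

*Proof of Theorem IV.2.* Fix $\kappa$ as in Lemma B.3 with $c_1\kappa\ge80$. Take $c$ from Lemma B.1, and let $C\ge8^5/c$. By (7) and (8), $\sum_i\varphi(cI_i)\ge32L$. An agent that is not relevant has $\varphi(cI_i)\le\varphi(\lambda^2)\le2\lambda^2$, and $2m\lambda^2\le L$. The relevant agents therefore contribute at least $31L$ to the sum.

Let $j^*$ be the largest value of $h-1$ among the relevant agents. We consider the end of epoch $j^*$. By (13), it comes within the stated time.

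To each relevant agent we assign a variable $D_i$, by a choice depending only on $\mathcal T$, such that
$$
\mathbb E[\mathbf 1_{\mathcal E^i}e^{-D_i}]\le e^{-\varphi(cI_i)/2}. \tag{17}
$$

If $cI_i\ge3$, apply Lemma B.1 with $y=cI_i$. In case (i), take $D_i=\log(1-\lambda+\lambda g_j)$ at the level of Lemma B.2. In case (ii), take $D_i=\log\Gamma^{(3)}_{j^*}$. Lemmas B.3 and B.4(b) give (17).

If $cI_i<3$, apply Lemma B.1 with $y=\min\{cI_i,1\}$. The sum in (ii) is empty, so (i) holds. Take $D_i=\gamma_jG_j/4$ at the level of Lemma B.2. Then (17) holds because
$$
\frac{\gamma_jx}4\ge\frac{c_1\kappa\lambda\sqrt y}{32}\ge\frac52\lambda\sqrt y,\qquad \varphi(cI_i)\le\lambda\sqrt{e^{3y}-1}\le5\lambda\sqrt y .
$$

By independence and Markov's inequality, each of the following four statements fails on $\bigcap_i\mathcal E^i$ with probability at most $e^{-L}$.

1. $\sum_iD_i\ge\frac{31}2L-L$, by (17).
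2. $\sum_i\log\Gamma^{(1),i}_{j^*}\ge\sum_i\sum_{l\le j^*}\gamma^i_lG^i_l/4-L$, by (4).
3. The factors $1-\lambda+\lambda g^i_l$ with $l\le j^*$ that are not used in any $D_i$ have product at least $e^{-2L}$. Indeed, by Lemma B.4(a), the reciprocal of their product has mean at most $e^{\lambda^2mJ}\le e^L$.
4. The factors $\Gamma^{(3),i}_{j^*}$ that are not used in any $D_i$ have product at least $e^{-2L}$, for the same reason.

Since every $G^i_l$ is nonnegative, these statements imply
$$
-\sum_i\log\Lambda^i_\theta(t)\ge\sum_iD_i-5L\ge\tfrac{19}2L .
$$
Including the failure probability of Lemma A.1, we conclude that $m\log\mu^i_t(\theta)\le-4L$ for all $i$, except with probability $5e^{-L}=\delta$. ∎

## Appendix C: Proof of Theorem IV.3

We build a random instance. Every $Q^i$ is uniform, and the ground truth is chosen by a fair coin. The labels $1,\dots,m$ are assigned to the agents by a uniformly random permutation. Each agent then independently draws its distribution under the false hypothesis from a prior, which may depend on the agent, the hypothesis, and the label.

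**Lemma C.1.** Suppose that, for every agent and hypothesis, the law of the prior evidence under label $k$ has $\chi^2$-divergence at most $\beta_k^2$ from the uniform law. If
$$
\sum_{k=1}^m\log(1+\lambda\sqrt J\,\beta_k)\le L/128,
$$
then every procedure errs on the random instance with probability greater than $\delta$.

*Proof.* For either hypothesis, let $R$ be the density of all its prior evidence when it is false, relative to the uniform law. Let $\mathbb E_0$ denote expectation under the uniform law.

For one agent, the product of the densities under labels $k$ and $k'$ has $\mathbb E_0$-mean at most $1+\beta_k\beta_{k'}$, by Cauchy–Schwarz. Let $\varpi$ be a uniformly random permutation, and let $e_r$ be the $r$-th elementary symmetric polynomial of $\beta_1,\dots,\beta_m$. Then
$$
\mathbb E_0R^2\le\mathbb E\prod_k(1+\beta_k\beta_{\varpi(k)})=\sum_{r=0}^m\frac{e_r^2}{\binom mr}.
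$$

For $1\le r\le m$, put $x=2\sqrt{r/m}$. We have $e_r\le x^{-r}\prod_k(1+x\beta_k)$ and $\binom mr\ge(m/r)^r$. Moreover,
$$
\frac{x}{\lambda\sqrt J}=2\sqrt{\frac r{\min\{L,mJ\}}}\le2\Big(1+\frac rL\Big).
$$
Since $\log(1+az)\le a\log(1+z)$ for $a\ge1$ and $z\ge0$, it follows that $\sum_k\log(1+x\beta_k)\le(L+r)/64$. Therefore
$$
\mathbb E_0R^2\le\sum_{r\ge0}4^{-r}e^{(L+r)/32}\le\sqrt2\,e^{L/32}=:\Xi .
$$

Hölder's inequality and $\mathbb E_0R=1$ give $\mathbb E_0\sqrt R\ge\Xi^{-1/2}$. The observations have the same law under both ground truths. Under each ground truth, one hypothesis has uniform evidence and the other has density $R$. The Hellinger affinity between the two laws of the data is thus at least $1/\Xi$.

By Le Cam's inequality $\int\min\{f,g\}\ge\frac12(\int\sqrt{fg})^2$, the average error is at least
$$
\frac1{4\Xi^2}=\frac18\Big(\frac\delta5\Big)^{1/16}.
$$
This exceeds $\delta$ for $\delta\le1/20$. ∎

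*Proof of Theorem IV.3.* Consider an agent with $n$ samples and a label with information $I$. If $I=0$, use the uniform distribution. Otherwise, choose $j$ uniformly from
$$
\mathcal J=\{j\ge0:\ I\le2^j\le n^2/(16I)\},
$$
which is nonempty because $I\le n/8$. Put $K=2^j$ and $\epsilon=(IK/n^2)^{1/4}\le1/2$. On each of the $K$ dyadic intervals of length $1/K$, independently choose one half at random. Let the density be $1+2\epsilon$ on the chosen halves and $1-2\epsilon$ elsewhere. This distribution is $(K,\epsilon)$-separated from the uniform one. Its information is $I$, since $n\epsilon^2=\sqrt{IK}\ge I$.

For two independent draws $1+f$ and $1+f'$, the $\chi^2$-divergence of the mixture is $\mathbb E(1+\int ff')^n-1$. If their levels differ, then $\int ff'=0$. If their levels agree, the conditional mean of $(1+\int ff')^n$ is at most $\cosh(4n\epsilon^2/K)^K\le e^{8I}$. Hence
$$
\chi^2\le(e^{8I}-1)/|\mathcal J| .
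$$

If $I\le\sqrt n$, then $|\mathcal J|\ge\max\{1,\log_2(n/32)\}$. If $I>\sqrt n$, then $e^{8I}\ge\log n$. In both cases, $\chi^2$ is at most a constant times $(e^{16I}-1)/\log n$. Now $J=O(\rho\log n)$, and $a(e^z-1)\le e^{az}-1$ for $a\ge1$ and $z\ge0$. We may therefore take
$$
\beta_k^2=(e^{C'\rho I_k}-1)/J
$$
for a universal $C'$. If $C\ge8^7C'$, then (7) and (9) give
$$
\sum_k\log(1+\lambda\sqrt J\,\beta_k)=\sum_k\varphi(C'\rho I_k)\le L/128 .
$$
Every instance drawn belongs to $\mathcal C(I_1,\dots,I_m)$, so Lemma C.1 completes the proof. ∎

## Appendix D: Proof of Corollary V.1

Here constants may depend on $d,\delta,a,s_-,s_+$. We have $J\asymp\log n$, so the threshold (10) satisfies $I_*\asymp I_\circ=O(\log n)$.

For (a), we use the fact that histograms detect smooth differences of any order, as in [13], [23]. Let $f\in\mathcal H^s$ have integral zero and $z=\|f\|_1>0$. By Taylor's theorem, there is a uniform dyadic partition into $O(z^{-d/s})$ cubes and a piecewise polynomial $g$ on it, of degree at most $s_+$, with $\|f-g\|_\infty\le z/6$.

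Subdivide each cube a further $r$ times, and let $\Pi$ be the operator that averages over the resulting cubes. As $r$ grows, $\Pi$ converges to the identity uniformly on the finite-dimensional space of such polynomials on one cube. By scaling, some $r=r(d,s_+)$ therefore ensures $\|\Pi g\|_1\ge\|g\|_1/2$. It follows that $\|\Pi f\|_1\ge z/4$.

Hence the two distributions are $(K,z/8)$-separated with $K=O(z^{-d/s})$. We have $n^2\epsilon(s)^{4+d/s}=I_\circ$, and $n\epsilon(s)^2\ge I_\circ$ for large $n$. For $\zeta\ge1$, each of the $k$ agents thus has information at least a constant times $\zeta^2I_\circ$. Theorem IV.2 and (10) give (a).

For (b), take a compactly supported tensor-product wavelet $\Psi$ with $\lceil s_+\rceil$ continuous derivatives [24]. It has integral zero, and its dyadic dilates and translates are mutually orthogonal. For large $j$, we can choose $\asymp2^{jd}$ translates $\Psi(2^jx-v)$ with disjoint supports inside the unit cube.

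Choose $j$ uniformly among the integers for which
$$
2^j=\big(n/\sqrt{I_\circ}\big)^{2/(4s+d)}\quad\text{for some }s\in[s_-,s_+].
$$
There are at least a constant times $\log n$ such integers. With the corresponding $s$ and independent fair signs, let
$$
f(x)=C_3\,\zeta\,2^{-js}\sum_v\pm\Psi(2^jx-v).
$$
The constant $C_3$ is chosen so that $\|f\|_1\ge\zeta2^{-js}=\zeta\epsilon(s)$. For small $\zeta$, we have $f\in\mathcal H^s$, and $1+f$ is a density.

Use this prior for $k$ labels and the uniform distribution for the others. In the computation of Appendix C, the exponent $8I$ is replaced by $O(\zeta^4n^22^{-j(4s+d)})=O(\zeta^4I_\circ)$. For small $\zeta$, convexity then gives
$$
\chi^2=O\Big(\frac{\zeta^4(e^{I_\circ}-1)}{\log n}\Big)=O\Big(\frac{\zeta^4m}{k^2}\Big).
$$
Since $\lambda\sqrt J\le\sqrt{L/m}$, the sum in Lemma C.1 is $O(\zeta^2\sqrt L)$. This is at most $L/128$ for small $\zeta$, which proves (b). ∎
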